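# A Short Proof That n + 1 Criteria at a Time Decide Pareto Optimality for Strictly Quasi-Convex Objectives

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ehrgott and Nickel proved that, for finitely many upper semi-continuous strictly quasi-convex objectives on a convex subset of the plane, Pareto optimality of a point is decided by subproblems with at most three objectives. We derive their theorem from two lemmas of a few lines each, using only Helly's Theorem. The proof works in $\mathbb{R}^n$ with $n+1$ objectives, a case they left open. A second short proof uses only linear dependence and also removes the semi-continuity assumption. An example shows that the theorem fails in the plane for continuous quasi-convex objectives, whatever fixed bound replaces three.

**Keywords.** Multicriteria optimization, Pareto optimality, strictly quasi-convex functions, Helly's Theorem.

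## 1 Introduction

When a problem has many objectives and few variables, one would like to certify Pareto optimality by looking at a few objectives at a time.

For weak Pareto optimality this is well understood. Lowe, Thisse, Ward and Wendell [5] described the weak Pareto set of a convex problem as the union of the Pareto sets of its subproblems. Ward [9] showed that in $n$ variables subproblems with at most $n+1$ objectives suffice. Malivert and Boissard [6] extended this to upper semi-continuous strictly quasi-convex objectives, and Popovici [7] studied such decompositions under the name Pareto reducibility.

Pareto optimality itself was treated by Ehrgott and Nickel. The abstract of their early note [2] announces a reduction to $n+1$ criteria, but the later paper [3] proves its main result, Theorem 4.3, for $n=2$ and leaves higher dimensions open. That proof studies the relative boundaries of level sets and the dimension of their intersection, and then constructs separating lines. Strict Pareto solutions need a further analysis in four cases, which rests on the theorem of [6]. We know of no other proof.

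Our proof needs none of these steps. Fix one objective and take a minimal set of other objectives that prevents its improvement. Minimality has two consequences: the set has at most $n$ elements (Lemma 3.1), and the point is Pareto optimal for this set together with the fixed objective (Lemma 4.1). The theorem follows at once, in every dimension.

The tools are old. Testing one objective at a time is the $\varepsilon$-constraint characterization of Pareto optimality [1]. Helly's Theorem is applied to level sets in [3]. A small step along a segment is, as we recall it, the device behind the results on weak Pareto solutions in [6] and [7]. The splitting of a linear dependence in our second proof is Radon's [8]. What we add is the choice of subproblems to which these tools are applied.

Section 2 fixes the notation. Section 3 contains the counterexample and the first lemma. Section 4 contains the second lemma and the main theorem, followed by the independent proof without semi-continuity. Examples and conclusions are in Sections 5 and 6.

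## 2 Pareto Optimality

Let $\mathcal X\subseteq\mathbb R^n$ be convex, let $\mathcal Q=\{1,\dots,Q\}$, and consider

$$\min_{x\in\mathcal X}\ \bigl(f^1(x),\dots,f^Q(x)\bigr) \tag{MOP}$$

with $f^q:\mathbb R^n\to\mathbb R$. Fix a point $x^*\in\mathcal X$. For $q\in\mathcal Q$ and $\mathcal J\subseteq\mathcal Q$ put

$$L^q_\le=\{x\in\mathcal X: f^q(x)\le f^q(x^*)\},\qquad L^q_<=\{x\in\mathcal X: f^q(x)<f^q(x^*)\},\qquad L_{\mathcal J}=\bigcap_{j\in\mathcal J}L^j_\le,$$

where $L_\emptyset=\mathcal X$. Every $L_{\mathcal J}$ contains $x^*$.

Let $\mathcal J$ be nonempty. The point $x^*$ is *strictly Pareto optimal for $\mathcal J$* if $L_{\mathcal J}=\{x^*\}$. It is *Pareto optimal for $\mathcal J$* if no feasible point improves an objective of $\mathcal J$ without worsening another one, that is, if

$$L^q_<\cap L_{\mathcal J}=\emptyset\qquad\text{for all } q\in\mathcal J. \tag{1}$$

For $\mathcal J=\mathcal Q$ we omit the words "for $\mathcal J$".

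A function $g$ is *quasi-convex* if $g((1-t)y+tz)\le\max\{g(y),g(z)\}$ for all $y,z$ and all $t\in(0,1)$. As in [3], it is *strictly quasi-convex* if, in addition, the inequality is strict whenever $g(y)\ne g(z)$.

If $f^q$ is quasi-convex, then $L^q_\le$ and $L^q_<$ are convex. If $f^q$ is strictly quasi-convex, then also

$$y\in L^q_\le,\quad z\in L^q_<,\quad 0<t\le 1\quad\Longrightarrow\quad (1-t)y+tz\in L^q_<. \tag{2}$$

Indeed, if $y\in L^q_<$ this is convexity. Otherwise $f^q(y)=f^q(x^*)>f^q(z)$, and the strict inequality applies.

## 3 Quasi-Convex Objectives

Section 6 of [3] asks whether a Pareto solution of a quasi-convex problem must be Pareto optimal for some set of at most $n+1$ objectives. The answer is negative. The example is not used in the proofs.

**Example 3.1** Let $\mathcal X=\mathbb R^2$, $x^*=0$ and $Q\ge4$, and read indices modulo $Q$. Put $u_q=(\cos\frac{2\pi q}{Q},\sin\frac{2\pi q}{Q})$, $\ell_q(x)=\langle u_q,x\rangle-1$ and

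$$f^q(x)=\max\bigl\{\ell_q(x),\ \min\{0,-\ell_{q+1}(x)\}\bigr\}.$$

Each $f^q$ is continuous. It is quasi-convex, being the maximum of two monotone functions of linear forms. We have $f^q(0)=0$ and

$$L^q_\le=\{\ell_q\le0\},\qquad L^q_<=\{\ell_q<0<\ell_{q+1}\}.$$

Thus $L^q_<$ misses $L^{q+1}_\le$ for every $q$, and $0$ is Pareto optimal.

A nonempty proper subset $\mathcal J$ of $\mathcal Q$ contains some $q$ with $q+1\notin\mathcal J$. For small $\varepsilon>0$, the point $y=(1+\varepsilon)u_{q+1}$ satisfies $\ell_{q+1}(y)>0$ and $\ell_j(y)<0$ for all $j\ne q+1$. Hence $y\in L^q_<\cap L_{\mathcal J}$. So $0$ is not Pareto optimal for any proper subproblem.

Quasi-convexity does, however, limit the number of objectives needed to prevent the improvement of a single one. We use the following classical result [4].

**Theorem 3.1 (Helly's Theorem)** *If a finite family of convex subsets of $\mathbb R^n$ has empty intersection, then so does a subfamily with at most $n+1$ members.*

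We say that $\mathcal K\subseteq\mathcal Q$ *blocks* $q$ if $L^q_<\cap L_{\mathcal K}=\emptyset$. The set $\mathcal K$ may be empty, and "minimal" always refers to inclusion.

**Lemma 3.1** *Let the objectives be quasi-convex and let $\mathcal K$ be a minimal set blocking $q$. Then $|\mathcal K|\le n$.*

**Proof.** The $|\mathcal K|+1$ convex sets $L^q_<$ and $L^k_\le$, $k\in\mathcal K$, have empty intersection. If $L^q_<$ is omitted, the others contain $x^*$. If some $L^k_\le$ is omitted, the others have a common point by minimality. So Helly's Theorem gives $|\mathcal K|+1\le n+1$. $\square$

## 4 Strictly Quasi-Convex Objectives

**Lemma 4.1** *Let the objectives be upper semi-continuous and strictly quasi-convex, and let $\mathcal K$ be a minimal set blocking $q$. Then $x^*$ is Pareto optimal for $\mathcal J=\mathcal K\cup\{q\}$.*

**Proof.** Suppose that $y\in L^p_<\cap L_{\mathcal J}$ for some $p\in\mathcal J$. Since $\mathcal K$ blocks $q$, we have $p\neq q$, so $p\in\mathcal K$. By minimality there is a point $z\in L^q_<\cap L_{\mathcal K\setminus\{p\}}$. For small $t>0$, the point $w=(1-t)y+tz$ lies

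- in $L_{\mathcal K\setminus\{p\}}$, by convexity,
- in $L^p_<$, by upper semi-continuity of $f^p$ at $y$,
- in $L^q_<$, by (2).

Hence $w\in L^q_<\cap L_{\mathcal K}$, although $\mathcal K$ blocks $q$. $\square$

We can now prove the main result. For $n=2$, the equivalence of (a) and (c) is Theorem 4.3 of [3].

**Theorem 4.1** *Let $\mathcal X\subseteq\mathbb R^n$ be convex, let $f^1,\dots,f^Q$ be upper semi-continuous and strictly quasi-convex, and let $x^*\in\mathcal X$. The following are equivalent.*

*(a) $x^*$ is Pareto optimal.*

*(b) There are sets $\mathcal J_1,\dots,\mathcal J_m$ with union $\mathcal Q$ and $|\mathcal J_i|\le n+1$ such that $x^*$ is Pareto optimal for each $\mathcal J_i$.*

*(c) Either (b) holds, or $x^*$ is strictly Pareto optimal for some $\mathcal J\subseteq\mathcal Q$ with $|\mathcal J|\le n+1$.*

**Proof.** (a) ⇒ (b). By (1), $\mathcal Q$ blocks every $q$, so we can choose a minimal set $\mathcal K_q$ blocking $q$. The sets $\mathcal J_q=\mathcal K_q\cup\{q\}$ cover $\mathcal Q$ and have the required properties by Lemmas 3.1 and 4.1.

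(b) ⇒ (c) is trivial.

(c) ⇒ (a). Suppose that $y\in L^q_<\cap L_{\mathcal Q}$ for some $q$. Then $y\ne x^*$, and $y\in L_{\mathcal J}$ for every $\mathcal J$. So $x^*$ is not strictly Pareto optimal for any $\mathcal J$, and it is not Pareto optimal for any $\mathcal J$ containing $q$. Both alternatives in (c) fail. $\square$

This completes the proof of the theorem of Ehrgott and Nickel. It shows that their alternative involving strict Pareto optimality can be omitted. Their standing assumptions, that a Pareto solution exists and an ideal solution does not, were not used.

The bound $n+1$ is sharp. On $\mathbb R^n$ take the objectives $x_1,\dots,x_n$ and $-(x_1+\dots+x_n)$. They sum to zero, so $0$ is Pareto optimal. Any $n$ of them are linearly independent and can therefore be decreased simultaneously.

We now give a second proof, which uses neither the two lemmas nor Helly's Theorem. It needs one fewer hypothesis.

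**Theorem 4.2** *For convex $\mathcal X\subseteq\mathbb R^n$ and strictly quasi-convex $f^1,\dots,f^Q$, statements (a), (b) and (c) are equivalent without any semi-continuity assumption.*

**Proof.** Only (a) ⇒ (b) needs a new argument. Translate so that $x^*=0$, and let $d(\mathcal J)$ be the dimension of the linear span of $L_{\mathcal J}$. Given $q$, choose a maximal set $\mathcal J\ni q$ with

$$|\mathcal J|+d(\mathcal J)\le n+1.$$

This is possible because $\{q\}$ satisfies the inequality. It suffices to show that $0$ is Pareto optimal for $\mathcal J$.

Suppose instead that $C=L^p_<\cap L_{\mathcal J}$ is nonempty for some $p\in\mathcal J$. By (a), $C$ misses $L_{\mathcal Q}$. Take a minimal $\mathcal K$ with $C\cap L_{\mathcal K}=\emptyset$. It is nonempty, and it is disjoint from $\mathcal J$ because $C\subseteq L_{\mathcal J}$. Choose $z_k\in C\cap L_{\mathcal K\setminus\{k\}}$ for each $k\in\mathcal K$, and choose $r=d(\mathcal J\cup\mathcal K)$ linearly independent points $b_1,\dots,b_r$ of $L_{\mathcal J\cup\mathcal K}$.

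All these points lie in $L_{\mathcal J}$, and maximality of $\mathcal J$ gives $|\mathcal K|+r>d(\mathcal J)$. So there is a nontrivial relation $\sum\alpha_kz_k+\sum\beta_ib_i=0$, in which some $\alpha_k$ must be nonzero. Scale it so that some $\alpha_k>0$ and $\sum|\alpha_k|+\sum|\beta_i|\le1$. Separating positive and negative parts, we obtain

$$w:=\sum\alpha_k^+z_k+\sum\beta_i^+b_i=\sum\alpha_k^-z_k+\sum\beta_i^-b_i.$$

With the remaining weight placed on $0$, both sides are convex combinations of points of $L_{\mathcal J}\subseteq L^p_\le$. The first gives positive weight to some $z_k\in L^p_<$, so $w\in C$ by (2). For each $k\in\mathcal K$, one of the two sides omits $z_k$, and all the other points lie in $L^k_\le$. Thus $w\in C\cap L_{\mathcal K}$, a contradiction. $\square$

## 5 Illustrative Examples

In both examples $\mathcal X=\mathbb R^2$ and $x^*=0$. The first shows the construction of Theorem 4.1 and the role of minimality.

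**Example 5.1** Let $f^1=x_1$, $f^2=-x_1$, $f^3=x_2$ and $f^4=-x_1-x_2$. Minimal sets blocking $1,2,3,4$ are $\{2\}$, $\{1\}$, $\{1,4\}$, $\{1,3\}$, respectively. They give the cover $\{1,2\}$, $\{1,3,4\}$, which certifies that $0$ is Pareto optimal. The set $\{2,3\}$ also blocks $1$, but it is not minimal, and $(0,-1)$ dominates $0$ for $\{1,2,3\}$.

The second shows that Lemma 4.1 fails without semi-continuity, which is why Theorem 4.2 chooses its sets differently.

**Example 5.2** Let $f^1=-x_2$, $f^3=-x_1$ and

$$f^2(x)=\begin{cases}x_2+2\operatorname{sgn}x_2,& x_2\ne0,\\ \arctan x_1,& x_2=0.\end{cases}$$

On every line $f^2$ is constant or strictly monotone, so it is strictly quasi-convex. Since $L_{\mathcal Q}=\{0\}$, the origin is Pareto optimal. The set $\{2\}$ is a minimal set blocking $1$, yet $(-1,0)$ dominates $0$ for $\{1,2\}$.

## 6 Conclusions and Future Research

For finitely many strictly quasi-convex objectives on a convex subset of $\mathbb R^n$, a point is Pareto optimal exactly when each objective belongs to a subproblem with at most $n+1$ objectives for which the point is Pareto optimal. Under upper semi-continuity, any minimal blocking set supplies such a subproblem. This gives a short proof of the planar theorem of [3] and settles the question of higher dimensions raised there. Example 3.1 settles the question of [3] on quasi-convex objectives in the negative.

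Both proofs rely on the finiteness of $\mathcal Q$. It would be interesting to know under which compactness assumptions the result extends to infinite families of objectives.

## References

[1] V. Chankong and Y.Y. Haimes. *Multiobjective Decision Making: Theory and Methodology*. North-Holland, New York, 1983.

[2] M. Ehrgott and S. Nickel. Reducing the number of criteria in quasi-convex multicriteria optimization. In *Operations Research Proceedings 1996*. Springer, Berlin, 1997.

[3] M. Ehrgott and S. Nickel. On the number of criteria needed to decide Pareto optimality. *Mathematical Methods of Operations Research*, 55:329–345, 2002. Numbering follows the preprint version.

[4] E. Helly. Über Mengen konvexer Körper mit gemeinschaftlichen Punkten. *Jahresbericht der Deutschen Mathematiker-Vereinigung*, 32:175–176, 1923.

[5] T.J. Lowe, J.-F. Thisse, J.E. Ward, and R.E. Wendell. On efficient solutions to multiple objective mathematical programs. *Management Science*, 30(11):1346–1349, 1984.

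[6] C. Malivert and N. Boissard. Structure of efficient sets for strictly quasi convex objectives. *Journal of Convex Analysis*, 1(2):143–150, 1994.

[7] N. Popovici. Pareto reducible multicriteria optimization problems. *Optimization*, 54:253–263, 2005.

[8] J. Radon. Mengen konvexer Körper, die einen gemeinsamen Punkt enthalten. *Mathematische Annalen*, 83:113–115, 1921.

[9] J. Ward. Structure of efficient sets for convex objectives. *Mathematics of Operations Research*, 14(2):249–257, 1989.
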